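# A SHORT PROOF OF THE POSSIBLE-MEDIATOR CRITERION FOR LOCAL BACKGROUND KNOWLEDGE

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a causal graph is known up to a maximally oriented partially directed acyclic graph (MPDAG), and that an expert orients some edges at the treatment $X$. A recent theorem says that this can shrink the set of possible effects of $X$ on an outcome $Y$ exactly when it shrinks the set of possible mediators. We give a short, self-contained proof for arbitrary MPDAGs. It rests on one operation, which copies part of a DAG into a Markov equivalent DAG, and on one linear model. It uses no orientation rules, validity criterion or identification theorem for MPDAGs. The proof also makes the criterion explicit: when the effect is not identified, orienting an edge into $X$ can always help, whereas orienting edges out of $X$ can help only if one of them points to a possible mediator.

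## 1 Introduction

When a randomized experiment is out of reach, causal effects have to be inferred from observational data. Such data determine the causal DAG only up to Markov equivalence, so they yield a set of possible effects. Background knowledge excludes some DAGs, but it need not exclude any effect.

The ASIA network (Lauritzen & Spiegelhalter, 1988) shows both outcomes. Learning that Smoking causes Bronchitis excludes one of the three possible effects of Smoking on Dyspnoea. Learning the direction of the edge between Asia and Tuberculosis changes nothing about the effect of Tuberculosis on Dyspnoea. Which orientations at the treatment are informative?

Anonymous (2027, Theorems 4.3 and 4.4) answered this question: the informative orientations are those that change the set of *possible mediators*. The proof given there has three main parts:

- a validity theorem, derived from a theorem of Fang & He (2020) and two lemmas on Meek's rules;
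- the identification theorem of Perković (2020);
- a theorem on the survival of paths, which needs an induction over Meek's four rules.

It ends with a case analysis involving several Gaussian models.

This paper proves the same result without any of those three parts. The argument has three steps.

1. **Exchange.** If the nodes of a set share their parents outside the set, the edges inside it may be copied from any other DAG in the class (Lemma 3.2). Every DAG we construct is obtained in this way.
2. **Unchanged effects.** Exchanges turn all impossible mediators into children of $X$ without changing the effect (Lemma 4.4). Knowledge that points *into* $X$ needs no such construction: if there are possible mediators, it always removes one (Lemma 4.5).
3. **Lost effects.** In a single linear model, the effect under each DAG is an integer that reveals the last parent of $X$ on a fixed path. This handles both orientations of an edge at once (Lemma 4.6).

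Section 3 introduces the exchange operation, and Section 4 states the theorem and its supporting lemmas. Complete proofs are in Appendix A.

## 2 Setup

### 2.1 Notations

All graphs have the finite node set $\mathbf V$. We write $pa(X,\mathcal G)$, $an(X,\mathcal G)$ and $sib(X,\mathcal G)$ for the parents of $X$, its ancestors (including $X$), and its siblings, meaning its neighbours along undirected edges. A node set is *ancestral* in a DAG if it contains the parents of each of its members. An edge is *inside* a set if both its ends belong to the set. Paths have distinct nodes. A *v-structure* is a triple $A\to B\leftarrow C$ with $A$ and $C$ non-adjacent. Two DAGs are Markov equivalent if and only if their skeletons and v-structures agree (Verma & Pearl, 1990).

Take a Markov equivalence class and keep those members that contain some prescribed directed edges, assuming that at least one does. The *MPDAG* $\mathcal G^*$ of this restricted class $[\mathcal G^*]$ has the common skeleton, and directs an edge exactly when all members orient it in the same way (Meek, 1995). Thus each undirected edge occurs in both orientations in $[\mathcal G^*]$.

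A path $\langle V_1,\dots,V_k\rangle$ is *b-possibly causal* in $\mathcal G^*$ if $\mathcal G^*$ has no edge $V_j\to V_i$ with $i<j$ (Perković et al., 2017). Any subsequence of such a path that is still a path is also b-possibly causal. Two facts about every MPDAG follow at once.

- **(F1)** A v-structure of one member of $[\mathcal G^*]$ occurs in all members, so it is directed in $\mathcal G^*$. In particular, if $A-B$ is in $\mathcal G^*$ and some member contains $A\to B\leftarrow C$, then $A$ and $C$ are adjacent.
- **(F2)** A directed path in a member of $[\mathcal G^*]$ is b-possibly causal in $\mathcal G^*$, because a backward edge would close a cycle.

Fix distinct nodes $X$ and $Y$. *Local background knowledge* has the form $\mathcal B=\{\mathbf S_1\to X,\ X\to\mathbf S_2\}$, where $\mathbf S_1$ and $\mathbf S_2$ are disjoint subsets of $sib(X,\mathcal G^*)$. It is *valid* if some member of $[\mathcal G^*]$ contains these edges. The members that do then form a restricted class, whose MPDAG we call $\mathcal G'$.

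### 2.2 Interventional distribution and total causal effect

A density $f$ is *consistent* with $\mathcal G^*$ if it factorizes according to one member of $[\mathcal G^*]$, and hence according to all of them. For $\mathcal D\in[\mathcal G^*]$, the interventional density of $\mathbf V\setminus\{X\}$ is

$$
f_{\mathcal D}(\,\cdot\mid do(x))=\prod_{V\ne X}f\big(v\mid pa(V,\mathcal D)\big)\Big|_{X=x}. \tag{1}
$$

As usual, we take $f(x\mid pa(X,\mathcal D))>0$, so that (1) is determined by $f$. In either factorization, observational or interventional, marginalizing to an ancestral set amounts to dropping the factors of the nodes outside it.

Let $\mathbf P=pa(X,\mathcal D)$. The product (1) equals $f(\mathbf v)/f(x\mid\mathbf p)$. Integrating it gives the familiar adjustment for parents (Pearl, 2009, Theorem 3.2.2):

$$
f_{\mathcal D}(y\mid do(x))=
\begin{cases}
\int f(y\mid x,\mathbf p)f(\mathbf p)\,d\mathbf p, & Y\notin\mathbf P,\\
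f(y), & Y\in\mathbf P.
\end{cases} \tag{2}
$$

The *effect* of $X$ on $Y$ under $\mathcal D$ is the family (2), indexed by $x$. We write $\mathcal E_f(X,Y;\mathcal G^*)$ for the set of effects under the members of $[\mathcal G^*]$. It always contains $\mathcal E_f(X,Y;\mathcal G')$, and $\mathcal B$ *improves identifiability* at $f$ if the inclusion is strict.

We prove equalities of effects for the whole family (2), and inequalities already for the slope of $\mathbb E[Y\mid do(x)]$. The results therefore also hold when an effect is defined as a contrast or as a derivative of the mean.

### 2.3 Related Work

Possible mediators and the criterion proved here are due to Anonymous (2027), whose proof is the only earlier one we know. Before that, Perković (2020) characterized point identification in MPDAGs. Guo & Perković (2021) enumerated the distinct possible effects, separating pairs of them by Gaussian models on a shortest path. The idea behind Lemma 4.4, that only neighbours on possibly causal paths matter, appears there and, for CPDAGs, in Liu et al. (2020).

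Our exchange lemma extends the covered edge reversal of Chickering (1995, Lemma 1) from two nodes to a set. Related steps are the sink removal of Dor & Tarsi (1992) and the reordering of an initial clique in Wienöbst et al. (2023). The existence of what we call a rooted DAG is a special case of Fang & He (2020, Theorem 1). Path-orientation statements akin to Lemma 4.3 underlie the non-identifiability arguments of Perković et al. (2017) and Perković (2020). We prove the versions we need directly.

Lemma 4.6 borrows two devices from one case of the proof in Anonymous (2027, equations (3) and (11)): unit coefficients, and expanding $Y$ from the last parent of $X$ on a path. The difference is that we always generate the data from a DAG in which $X$ precedes the whole path. This removes the other cases and the covariance calculation.

## 3 Exchange and Rooting of DAGs in MPDAGs

### 3.1 Exchange on a Block

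**Definition 3.1.** A node set $\mathbf A$ is a *block* of a DAG $\mathcal D$ if all its members have the same parents outside $\mathbf A$. For a DAG $\mathcal H$ with the same skeleton, $\mathcal D[\mathbf A;\mathcal H]$ denotes the graph that follows $\mathcal H$ on the edges inside $\mathbf A$ and follows $\mathcal D$ on all other edges.

**Lemma 3.2 (Exchange).** *If $\mathcal D,\mathcal H\in[\mathcal G^*]$ and $\mathbf A$ is a block of $\mathcal D$, then $\mathcal D[\mathbf A;\mathcal H]\in[\mathcal G^*]$.*

An ancestral set $\mathbf A$ is a block, since it has no outside parents. It stays ancestral after the exchange, and

$$
pa\big(V,\mathcal D[\mathbf A;\mathcal H]\big)=pa(V,\mathcal H)\cap\mathbf A\qquad\text{for }V\in\mathbf A. \tag{3}
$$

### 3.2 Rooted DAGs

A member of $[\mathcal G^*]$ is *rooted at $X$* if it contains $X\to Z$ for every $Z\in sib(X,\mathcal G^*)$.

**Lemma 3.3 (Rooting).** *For every node $X$ and every $\mathcal D\in[\mathcal G^*]$, some $\mathcal R\in[\mathcal G^*]$ is rooted at $X$ and differs from $\mathcal D$ only inside $an(X,\mathcal D)$.*

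## 4 Background Knowledge and Identifiability Improvement

### 4.1 Possible Mediators and the Main Theorem

**Definition 4.1** (Anonymous, 2027). A sibling $Z$ of $X$ is a *possible mediator* if some b-possibly causal path from $X$ to $Y$ begins with $X-Z$. The case $Z=Y$ is allowed. The other siblings are *impossible mediators*. The set of possible mediators is written $PM(X,Y,\mathcal G^*)$, or simply $PM$.

By passing to a subsequence, we see that every sibling of $X$ on a b-possibly causal path from $X$ to $Y$ belongs to $PM$.

**Theorem 4.2.** *Let $\mathcal G^*$ be an MPDAG, let $X\neq Y$, and let $\mathcal G'$ result from valid background knowledge $\{\mathbf S_1\to X,\ X\to\mathbf S_2\}$. The following are equivalent.*

- *(a) $PM(X,Y,\mathcal G')=PM$.*
- *(b) Every edge between $X$ and $PM$ is undirected in $\mathcal G'$.*
- *(c) Either $PM=\emptyset$, or both $\mathbf S_1=\emptyset$ and $\mathbf S_2\cap PM=\emptyset$.*
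- *(d) $\mathcal E_f(X,Y;\mathcal G')=\mathcal E_f(X,Y;\mathcal G^*)$ for every $f$ consistent with $\mathcal G^*$.*

*If they fail, then $\mathcal E_f(X,Y;\mathcal G')\subsetneq\mathcal E_f(X,Y;\mathcal G^*)$ for some consistent Gaussian $f$, and also for some consistent $f$ with binary $X$.*

The implication (a) ⇒ (d) is Theorem 4.3 of Anonymous (2027), and the contrapositive of (d) ⇒ (a) is Theorem 4.4 there. Condition (c) is a by-product of the present proof. It can be checked without computing any part of $\mathcal G'$.

### 4.2 Mediating Paths and Their Effects

Four lemmas lead to the theorem. The first shows that a possible mediator really mediates in some rooted DAG.

**Lemma 4.3.** *If $Z\in PM$, then some $\mathcal R\in[\mathcal G^*]$ rooted at $X$ has a directed path from $X$ to $Y$ that begins with $X\to Z$.*

The next two concern knowledge pointing out of $X$ and into $X$, respectively.

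**Lemma 4.4.** *For every $\mathcal D\in[\mathcal G^*]$, there is $\mathcal D'\in[\mathcal G^*]$ in which all impossible mediators are children of $X$, and which gives the same effect as $\mathcal D$ for every consistent $f$.*

**Lemma 4.5.** *If $PM\ne\emptyset$ and $\mathbf S_1\ne\emptyset$, then $\mathcal G'$ directs some edge between $X$ and $PM$.*

The last shows that either orientation of an edge to a possible mediator excludes an effect.

**Lemma 4.6.** *If $Z\in PM$, there is a consistent $f$ for which one element of $\mathcal E_f(X,Y;\mathcal G^*)$ arises only from DAGs with $X\to Z$, and another only from DAGs with $Z\to X$. One may take $f$ Gaussian, or take $X$ binary.*

**Example 4.7.** Let $\mathcal G^*$ be the undirected triangle on $X,Z,Y$. Put $Z=X+\varepsilon_1$ and $Y=Z+X+\varepsilon_2$, with independent noise. The slope of $\mathbb E[Y\mid do(x)]$ is $2$ if $X$ has no parent, $1$ if $Z$ is its only parent, and $0$ if $Y$ is a parent. Hence $X\to Z$ excludes the value $1$, and $Z\to X$ excludes the value $2$. The proof of Lemma 4.6 is this calculation on a longer path.

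By condition (c), a single computation of $PM$ serves for all local background knowledge at $X$.

**Corollary 4.8.** *Whether valid local background knowledge improves identifiability for some consistent $f$ can be decided in polynomial time.*

## 5 Illustration on the ASIA and Child Networks

We compare condition (c) with the examples reported by Anonymous (2027).

In ASIA, $PM$ is empty for the effect of Tuberculosis on Dyspnoea, so no local knowledge helps. For the effect of Smoking on Dyspnoea, both siblings of Smoking lie in $PM$, so all four single-edge orientations violate (c). These are the six outcomes in Table 1 of that paper.

In the Child network, Disease has eight siblings, of which three are possible mediators for LowBodyO2. Condition (c) fails for all eight inward orientations and for exactly three outward ones, in agreement with Table 5 there. Theorem 4.2 shows that the asymmetry seen in that table holds in every MPDAG.

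## 6 Conclusion

The possible-mediator criterion follows from an exchange property of Markov equivalent DAGs and one linear model. The argument also reduces the criterion to a test on $\mathbf S_1$, $\mathbf S_2$ and the original set $PM$. As in the original theorem, strict improvement is asserted for some distribution. It cannot hold for all of them, since all effects coincide when the variables are independent.

## References

Anonymous. The role of local background knowledge in maximally oriented partially directed acyclic graphs. Submission to *ICLR*, 2027.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *UAI*, 1995.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

Z. Fang and Y. He. IDA with background knowledge. In *UAI*, 2020.

F. R. Guo and E. Perković. Minimal enumeration of all possible total effects in a Markov equivalence class. In *AISTATS*, 2021.

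S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society, Series B*, 50(2):157–224, 1988.

Y. Liu, Z. Fang, Y. He, and Z. Geng. Collapsible IDA: Collapsing parental sets for locally estimating possible causal effects. In *UAI*, 2020.

C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

J. Pearl. *Causality*. Cambridge University Press, second edition, 2009.

E. Perković. Identifying causal effects in maximally oriented partially directed acyclic graphs. In *UAI*, 2020.

E. Perković, M. Kalisch, and M. H. Maathuis. Interpreting and using CPDAGs with background knowledge. In *UAI*, 2017.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *Journal of Machine Learning Research*, 24, 2023.

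## A Appendix

### A.1 Proof of Lemma 3.2

*Proof.* A directed cycle in $\mathcal D[\mathbf A;\mathcal H]$ could neither stay in $\mathbf A$ nor avoid it, because $\mathcal H$ and $\mathcal D$ are acyclic. It would therefore contain a segment $A\to T_1\to\dots\to T_r\to A'$ with $A,A'\in\mathbf A$, $r\ge1$ and all $T_i\notin\mathbf A$. These edges belong to $\mathcal D$. Since $\mathbf A$ is a block, so does $T_r\to A$, which gives a cycle in $\mathcal D$. Hence the new graph is acyclic.

Now take a path $\langle U,V,W\rangle$ with $U$ and $W$ non-adjacent. If neither of its edges is inside $\mathbf A$, it is oriented as in $\mathcal D$. If both are, it is oriented as in $\mathcal H$, which has the same v-structures as $\mathcal D$. Otherwise, say $U,V\in\mathbf A$ and $W\notin\mathbf A$. In $\mathcal D$, the node $W$ is not a parent of $U$, so it is not a parent of $V$. Thus $V\to W$ both before and after the exchange.

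The new graph therefore has the v-structures of $\mathcal D$. It also keeps the prescribed edges, which belong to both $\mathcal D$ and $\mathcal H$. ■

### A.2 Proof of Lemma 3.3

*Proof.* Let $\mathbf N=an(X,\mathcal D)$. Among the members of $[\mathcal G^*]$ that differ from $\mathcal D$ only inside $\mathbf N$, choose $\mathcal R$ in which $X$ has the fewest parents. The set $\mathbf N$ is still ancestral in $\mathcal R$, so it contains $\mathbf A=an(X,\mathcal R)$.

Suppose that $\mathcal R$ contains $Z\to X$ for a sibling $Z$. Choose $\mathcal H\in[\mathcal G^*]$ with $X\to Z$. Then $\mathcal R[\mathbf A;\mathcal H]$ is another candidate. In it, $X$ has lost the parent $Z$. It has gained none, since no child of $X$ in $\mathcal R$ lies in $\mathbf A$. This contradicts the choice of $\mathcal R$. ■

### A.3 Proof of Lemma 4.3

*Proof.* If $Z=Y$, any DAG rooted at $X$ will do. Otherwise, let $\langle X,Z_1,\dots,Z_k\rangle$ be a shortest b-possibly causal path with $Z_1=Z$ and $Z_k=Y$. For $1<i<k$, minimality makes $Z_{i-1}$ and $Z_{i+1}$ non-adjacent. No member of $[\mathcal G^*]$ has a collider at $Z_i$ on this path, since (F1) would put $Z_{i+1}\to Z_i$ in $\mathcal G^*$. Consequently,

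$$
\text{every member containing }Z_1\to Z_2\text{ contains }Z_1\to Z_2\to\dots\to Z_k. \tag{4}
$$

It remains to find a member rooted at $X$ that contains $Z_1\to Z_2$. As $Z_2\to Z_1$ is not in $\mathcal G^*$, some $\mathcal D\in[\mathcal G^*]$ contains $Z_1\to Z_2$. Let $\mathbf N=an(X,\mathcal D)$, and take $\mathcal R$ from Lemma 3.3. We are done unless $\mathcal R$ contains $Z_2\to Z_1$.

In that case $Z_1,Z_2\in\mathbf N$. Moreover, $Z_2$ is adjacent to $X$, by (F1) applied to $X\to Z_1\leftarrow Z_2$. So both nodes are parents of $X$ in $\mathcal D$. Write $pa(X,\mathcal D)=\mathbf Q\cup\mathbf S$, where $\mathbf Q=pa(X,\mathcal G^*)$ and $\mathbf S\subseteq sib(X,\mathcal G^*)$. A b-possibly causal path from $X$ avoids $\mathbf Q$, so $Z_1,Z_2\in\mathbf S$.

We check that, in $\mathcal R$, the parents outside $\mathbf S$ of any $S\in\mathbf S$ are exactly $\mathbf Q\cup\{X\}$.

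- We have $X\to S$, since $\mathcal R$ is rooted at $X$.
- Any other parent of $S$ is adjacent to $X$ by (F1). It also lies in $\mathbf N$, which is ancestral in $\mathcal R$. So it belongs to $pa(X,\mathcal D)=\mathbf Q\cup\mathbf S$.
- Any $Q\in\mathbf Q$ is adjacent to $S$, by (F1) applied to $S\to X\leftarrow Q$ in $\mathcal D$. Then $Q\to X\to S$ in $\mathcal R$ forces $Q\to S$.

Thus $\mathbf S$ is a block of $\mathcal R$. The DAG $\mathcal R[\mathbf S;\mathcal D]$ is still rooted at $X$ and contains $Z_1\to Z_2$. ■

### A.4 Proof of Lemma 4.4

*Proof.* Let $\mathbf N=an(X,\mathcal D)$, take $\mathcal R$ from Lemma 3.3, and put

$$
\mathbf U=an(X,\mathcal R)\cup an(Y,\mathcal R),\qquad \mathcal D'=\mathcal R[\mathbf U;\mathcal D].
$$

An impossible mediator is a child of $X$ in $\mathcal R$. It is therefore not an ancestor of $X$ there, and by (F2) it is not an ancestor of $Y$. So it lies outside $\mathbf U$ and remains a child of $X$ in $\mathcal D'$.

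Each node of $\mathbf U\setminus\mathbf N$ has the same parents in $\mathcal D$ as in $\mathcal R$. These parents lie in $\mathbf U$, so by (3) they are also its parents in $\mathcal D'$. Let $g$ be the product of the factors of (1) over $\mathbf U\setminus\mathbf N$. It is the same for $\mathcal D$ and $\mathcal D'$, and involves only variables in $\mathbf U$. Put $\mathbf N_0=\mathbf N\setminus\{X\}$ and $\mathbf M=\mathbf N_0\cap\mathbf U$.

In $\mathcal D$, the sets $\mathbf N_0$ and $\mathbf N\cup\mathbf U$ are ancestral. The interventional density of $(\mathbf N\cup\mathbf U)\setminus\{X\}$ is therefore $f(\mathbf n_0)\,g$. Integrating out $\mathbf N\setminus\mathbf U$ shows that the interventional density of $\mathbf U\setminus\{X\}$ is $f(\mathbf m)\,g$.

In $\mathcal D'$, the sets $\mathbf M$ and $\mathbf U$ are ancestral by (3). So this density is again $f(\mathbf m)\,g$. Since $Y\in\mathbf U\setminus\{X\}$, the two effects agree. ■

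### A.5 Proof of Lemma 4.5

*Proof.* Suppose that $\mathcal G'$ directs no edge between $X$ and $PM$. Take $W\in\mathbf S_1$, so that $W\notin PM$. Take also a b-possibly causal path $p=\langle X,Z_1,\dots,Z_k=Y\rangle$ in $\mathcal G^*$ with $Z_1\in PM$. The impossible mediator $W$ is not on $p$.

Some member of $[\mathcal G']$ contains $Z_1\to X\leftarrow W$, so $W$ and $Z_1$ are adjacent by (F1). The path $\langle X,W,Z_1,\dots,Z_k\rangle$ is not b-possibly causal in $\mathcal G^*$, because $W\notin PM$. As $p$ is b-possibly causal and $X-W$ is undirected, $\mathcal G^*$ must contain $Z_i\to W$ for some $i$.

Applying (F1) to a member of $[\mathcal G^*]$ with $X\to W$ shows that $Z_i$ is adjacent to $X$. Every member of $[\mathcal G']$ contains $Z_i\to W\to X$, so acyclicity gives $Z_i\to X$ in $\mathcal G'$. This arrow is not in $\mathcal G^*$, because $p$ is b-possibly causal. Hence $Z_i$ is a sibling of $X$ in $\mathcal G^*$ that lies on $p$. So $Z_i\in PM$, a contradiction. ■

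### A.6 Proof of Lemma 4.6

*Proof.* By Lemma 4.3, some $\mathcal R\in[\mathcal G^*]$ contains $X\to Z_1\to\dots\to Z_k$, with $Z_1=Z$ and $Z_k=Y$. Let $I$ be the set of indices $i$ for which $Z_i$ is adjacent to $X$. By acyclicity, $\mathcal R$ contains $X\to Z_i$ for all $i\in I$.

Let $X$ be standard normal or Bernoulli$(1/2)$. Let $\varepsilon_1,\dots,\varepsilon_k$ and the variables off the path be standard normal, independent of each other and of $X$. With $Z_0=0$, set

$$
Z_i=Z_{i-1}+\mathbb 1\{i\in I\}\,X+\varepsilon_i,\qquad i=1,\dots,k.
$$

The resulting density $f$ is positive and factorizes according to $\mathcal R$.

For $\mathcal D\in[\mathcal G^*]$, let $j=j(\mathcal D)$ be the largest index with $Z_j\in pa(X,\mathcal D)$, or $0$ if there is none. Then $j\in\{0\}\cup I$, and

$$
Y=Z_j+c_jX+\sum_{i>j}\varepsilon_i,\qquad\text{where } c_j=|\{i\in I:i>j\}|.
$$

The last sum is independent of $(X,pa(X,\mathcal D))$, so (2) gives

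$$
\mathbb E_{\mathcal D}[Y\mid do(x)]=\mathbb E[Z_j]+c_jx.
$$

This includes the case $j=k$, where $Y$ is a parent of $X$ and $c_k=0$. Since $c_j$ is strictly decreasing on $\{0\}\cup I$, the effect under $\mathcal D$ determines $j(\mathcal D)$.

Now $j(\mathcal D)=0$ implies $X\to Z$, and $j(\mathcal D)=1$ implies $Z\to X$. It remains to see that both values occur. First, $j(\mathcal R)=0$. Second, choose $\mathcal H\in[\mathcal G^*]$ with $Z\to X$, and let $\mathbf A=an(Z,\mathcal R)$. This set contains $X$ and $Z_1$ but none of $Z_2,\dots,Z_k$. By (3), $j(\mathcal R[\mathbf A;\mathcal H])=1$. ■

### A.7 Proof of Theorem 4.2

*Proof.* **(b) ⇒ (c).** Condition (b) gives $\mathbf S_2\cap PM=\emptyset$. If $PM\neq\emptyset$, Lemma 4.5 gives $\mathbf S_1=\emptyset$.

**(c) ⇒ (d).** Given $\mathcal D\in[\mathcal G^*]$, take $\mathcal D'$ with the same effect from Lemma 4.4. If $PM=\emptyset$, then $pa(X,\mathcal D')=pa(X,\mathcal G^*)$. By (2), the effect then does not depend on $\mathcal D$, and both sets in (d) are the same singleton. Otherwise, $\mathcal B$ only requires certain impossible mediators to be children of $X$, so $\mathcal D'\in[\mathcal G']$.

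**(d) ⇒ (b).** Suppose that $\mathcal G'$ directs $X-Z$ for some $Z\in PM$. Then one of the two effects in Lemma 4.6 is missing from $\mathcal E_f(X,Y;\mathcal G')$. This also proves the last assertion of the theorem.

**(a) ⇔ (b).** Possible mediators are siblings of $X$, so (a) implies (b). Conversely, assume (b). We have $PM(X,Y,\mathcal G')\subseteq PM$, because $\mathcal G'$ keeps every directed edge of $\mathcal G^*$. Let $Z\in PM$. By (c), $\mathbf S_1=\emptyset$, so the rooted DAG of Lemma 4.3 belongs to $[\mathcal G']$. Its directed path through $Z$ is b-possibly causal in $\mathcal G'$ by (F2), and begins there with $X-Z$ by (b). Thus $Z\in PM(X,Y,\mathcal G')$. ■

### A.8 Proof of Corollary 4.8

*Proof.* By Theorem 4.2, it suffices to compute $PM$. If $Y$ is a sibling of $X$, it belongs to $PM$. For any other sibling $Z$, let $\mathcal R_Z\in[\mathcal G^*]$ be rooted at $Z$. Then $Z\in PM$ if and only if $\mathcal R_Z$ has a directed path from $Z$ to $Y$ that avoids $\{X\}\cup pa(X,\mathcal G^*)$. Indeed, such a path is b-possibly causal by (F2), and remains so when $X$ is placed in front. Conversely, $\mathcal R_Z$ contains the edge $Z_1\to Z_2$ of the shortest path in Appendix A.3, so (4) applies.

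To find $\mathcal R_Z$, we use the algorithm of Dor & Tarsi (1992). In polynomial time, it extends a partially directed graph to a DAG with no new v-structure, whenever such an extension exists. Apply it to $\mathcal G^*$ with all undirected edges at $Z$ oriented away from $Z$. By Lemma 3.3, some member of $[\mathcal G^*]$ extends this graph, and by (F1) the two have the same v-structures. The algorithm therefore succeeds, and its output is a member of $[\mathcal G^*]$ rooted at $Z$. ■
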